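# Polyhedral restrictions of feasibility regions for distribution networks: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral restriction replaces the non-linear constraints of an optimal power flow (OPF) problem by affine constraints on the loads that guarantee feasibility. Christianen, van Kempen, Vlasiou and Zwart proposed such a restriction for distribution networks, derived from trigonometric estimates and Brouwer's fixed-point theorem. We show that their theorem is false as stated, even in per-unit quantities. It becomes true around every operating point after a rescaling of the impedances in one matrix and, outside the per-unit setting, a change of one exponent. Our proof rests on one elementary inequality, uses neither voltage angles nor Brouwer's theorem, and also gives uniqueness of the solution. In per unit, it proves the unmodified statement around the no-load point and around all nearly flat voltage profiles.

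## I. Introduction

The optimal power flow (OPF) problem asks for the best loads among those that an electricity network can carry at acceptable voltages. These loads form the *feasibility region*, which is in general not convex. For *distribution networks*, it is therefore useful to have a polyhedron inside this region. A linear program over such a polyhedron always returns a feasible point.

Christianen, van Kempen, Vlasiou and Zwart [3, Theorem 3.1] propose a polyhedron of this kind around any known operating point. Their proof expands the voltages in sines and cosines, bounds the resulting sums in four sign cases, and applies Brouwer's fixed-point theorem. The theorem cannot be proved in its stated generality, because it has counterexamples. We give a short proof of a corrected version that covers every operating point, and of the original version under an explicit additional assumption. All references to [3] concern the arXiv version; we have not compared it with the journal version.

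Fixed-point conditions for the solvability of the power flow equations are developed in [2], [7] and [1]. The last two papers are closest to ours, and the plan of showing that the power flow map contracts near a known solution is theirs. In particular, our Lemma 3.2 is a variant of [1, Theorem 1]. That theorem takes the absolute value of each load change separately and needs a strict inequality, so it does not directly cover the polyhedra considered here. Conditions that retain the cancellation between loads appear in [5] and [4]. Our final step, from a strict decrease of distances on a compact set to a fixed point, is the standard proof of a theorem of Edelstein [6]. We use no result of these papers without proof.

Our contributions are the following.

1. We observe that the rows of the polyhedron already force the power flow map to decrease distances. This replaces the trigonometry and the topology in [3], and gives uniqueness, which is not obtained there.
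2. We correct the restriction for all operating points without adding variables or constraints, and we give conditions under which no correction is needed.
3. We show by examples that neither part of the correction can be omitted in general.

Section II describes the model and the statement in [3]. Section III gives the main results, Section IV the counterexamples, and Section V the conclusion. The two lemmas are proved in the appendix.

## II. Model description

### A. Notation

The network is a tree with root $0$ and load nodes $1,\dots,N$. The root voltage $V_0\neq0$ is fixed. Each line has a non-zero impedance with non-negative real and imaginary parts. We write $\mathbf Y$ for the admittance matrix with the row and column of the root removed, and $\mathbf Z=\mathbf R+\mathrm i\mathbf X$ for its inverse. The entry $Z_{jk}$ is the total impedance of the lines shared by the paths from $j$ and $k$ to the root. Hence $|\mathbf Z|\le\mathbf R+\mathbf X$. Moduli, complex conjugates $(\cdot)^*$ and inequalities are all taken entrywise.

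A vector $\tilde{\mathbf s}=(\mathbf p^c,\mathbf q^c,\mathbf p^g,\mathbf q^g)\in\mathbb R_+^{4N}$ of active and reactive consumption and generation determines
$$
\mathbf s=\mathbf p^c-\mathbf p^g+\mathrm i(\mathbf q^c-\mathbf q^g),\qquad
\boldsymbol\sigma=\mathbf p^c+\mathbf q^c+\mathbf p^g+\mathbf q^g,\qquad
\boldsymbol\xi=|\mathbf Z|\,|\mathbf s|.
$$
Here $\mathbf s$ is the load, and $|\mathbf s|\le\boldsymbol\sigma$.

### B. Fixed point equation for the voltages

The power flow equations for the load $\mathbf s$ are
$$
\mathbf V=G(\mathbf V):=V_0\mathbf 1-\mathbf Z\,\mathrm{diag}(\mathbf V^*)^{-1}\mathbf s^*. \tag{1}
$$
For vectors $\mathbf U,\mathbf V$ without zero entries, the triangle inequality gives
$$
|G_j(\mathbf U)-G_j(\mathbf V)|\le\xi_j\max_k\frac{|U_k-V_k|}{|U_k|\,|V_k|}. \tag{2}
$$
This is the only estimate of $G$ needed for the main results.

### C. Feasibility region and polyhedra

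Fix a solution $(\hat{\mathbf V},\hat{\mathbf s})$ of (1), the *operating point*, with associated vectors $\tilde{\hat{\mathbf s}}$, $\hat{\boldsymbol\sigma}$ and $\hat{\boldsymbol\xi}$. Put $m=\min_{1\le j\le N}|\hat V_j|$ and fix $\Delta\in(0,1)$. As in [3, (12b) and (13)], the $\Delta$-stable voltages and the feasibility region are
$$
D=\{\mathbf V\in\mathbb C^N:|\mathbf V-\hat{\mathbf V}|\le\Delta|\hat{\mathbf V}|\},\qquad
S=\{\tilde{\mathbf s}\in\mathbb R_+^{4N}:G\text{ has a fixed point in }D\}.
$$
Constraints on individual loads are assumed redundant in [3], and we omit them. If present, they can be imposed on both sides of each inclusion below.

For a complex matrix $\mathbf M$ with real part $\mathbf M_1$ and imaginary part $\mathbf M_2$, let
$$
\mathbf A=(\mathbf A_0,\,-\mathbf A_0),\qquad
\mathbf A_0=\begin{pmatrix}
-\mathbf M_1-\mathbf M_2&\mathbf M_1-\mathbf M_2\\
\mathbf M_1-\mathbf M_2&\mathbf M_1+\mathbf M_2\\
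\mathbf M_2-\mathbf M_1&-\mathbf M_1-\mathbf M_2\\
\mathbf M_1+\mathbf M_2&\mathbf M_2-\mathbf M_1
\end{pmatrix}.
$$
Let $\mathbf B=\mathbf J_4\otimes(\mathbf R+\mathbf X)$ and $\mathbf C=\mathbf J_4\otimes|\mathbf Z|$, with $\mathbf J_4$ the $4\times4$ matrix of ones. Define
$$
P(\mathbf M,\kappa)=\big\{\tilde{\mathbf s}\in\mathbb R_+^{4N}:(\mathbf A+\Delta\mathbf B)\tilde{\mathbf s}\le\kappa\mathbf 1+\big(\mathbf A-\Delta(\mathbf B+(1-\Delta)\mathbf C)\big)\tilde{\hat{\mathbf s}}\big\}
$$
and
$$
\kappa_2=\Delta(1-\Delta)^2m^2,\qquad \kappa_3=\Delta(1-\Delta)^2m^3.
$$
In this notation, [3, Theorem 3.1] asserts that
$$
P(\mathbf Z,\kappa_3)\subseteq S. \tag{3}
$$

With $\mathbf w=\mathbf M(\mathbf s-\hat{\mathbf s})^*$, the four blocks of $\mathbf A(\tilde{\mathbf s}-\tilde{\hat{\mathbf s}})$ are the four vectors $\pm\operatorname{Re}\mathbf w\pm\operatorname{Im}\mathbf w$. The constraints of $P(\mathbf M,\kappa)$ are therefore equivalent to
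$$
|\operatorname{Re}\mathbf w|+|\operatorname{Im}\mathbf w|+\Delta(\mathbf R+\mathbf X)(\boldsymbol\sigma+\hat{\boldsymbol\sigma})+\Delta(1-\Delta)|\mathbf Z|\hat{\boldsymbol\sigma}\le\kappa\mathbf 1. \tag{4}
$$
The value $\Delta=0$, which [3] also allows, is trivial: for invertible $\mathbf M$ and $\kappa=0$, condition (4) forces $\mathbf s=\hat{\mathbf s}$.

We say that the operating point is *in per unit* if $|V_0|\le1$ and $m\le2$. With the usual normalization $|V_0|=1$, this excludes only operating points at which every load voltage exceeds twice its nominal value.

## III. Main results

The correction weights each column of $\mathbf Z$ by the voltage at the corresponding node. Put
$$
\mathbf W=m\,\mathbf Z\,\mathrm{diag}(\hat{\mathbf V}^*)^{-1},\qquad\text{so that}\qquad
G(\hat{\mathbf V})-\hat{\mathbf V}=-\frac1m\mathbf W(\mathbf s-\hat{\mathbf s})^*. \tag{5}
$$
The vector $G(\hat{\mathbf V})$ is the fixed-point linearization of [1]. If all $\hat V_k$ equal the same positive number, then $\mathbf W=\mathbf Z$.

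**Theorem 3.1.** *For every operating point, $P(\mathbf W,\kappa_2)\subseteq S$. For every operating point in per unit, also $P(\mathbf W,\kappa_3)\subseteq S$. In both cases, each point of the polyhedron has exactly one power flow solution in $D$.*

The proof uses two lemmas. The first turns (4) into an inequality between moduli, and the second derives a fixed point from (2).

**Lemma 3.1.** *If $\tilde{\mathbf s}\in P(\mathbf M,\kappa)$, then*
$$
|\mathbf M(\mathbf s-\hat{\mathbf s})^*|+\Delta\boldsymbol\xi+\Delta(2-\Delta)\hat{\boldsymbol\xi}\le\kappa\mathbf 1. \tag{6}
$$
*If moreover $\kappa=\kappa_2$, or $\kappa=\kappa_3$ and the operating point is in per unit, then*
$$
|\mathbf M(\mathbf s-\hat{\mathbf s})^*|+\Delta\boldsymbol\xi+\Delta^2\hat{\boldsymbol\xi}\le\Delta(1-\Delta)^2m^2\mathbf 1. \tag{7}
$$

**Lemma 3.2.** *The map $G$ has exactly one fixed point in $D$ if*
$$
\text{(i)}\ \ |\mathbf W(\mathbf s-\hat{\mathbf s})^*|+\frac{\Delta}{1-\Delta}\boldsymbol\xi\le\Delta m^2\mathbf 1
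\qquad\text{and}\qquad
\text{(ii)}\ \ \boldsymbol\xi\le(1-\Delta)^2m^2\mathbf 1.
$$

Both lemmas are proved in the appendix.

*Proof of Theorem 3.1.* Lemma 3.1 gives (7) with $\mathbf M=\mathbf W$. Dividing (7) by $1-\Delta$ shows that (i) holds. Keeping only the term $\Delta\boldsymbol\xi$ on the left of (7) gives (ii). Now apply Lemma 3.2. ∎

The same lemmas apply to the unmodified matrices of [3].

**Corollary 3.1.** *Let $c\in\mathbb C$ with $|c|\ge m$, and put $\delta=\max_{1\le k\le N}|\hat V_k-c|/|c|$.*

*(a) If the operating point is in per unit and $\delta\le\Delta^2/(1-\Delta)^2$, then (3) holds.*

*(b) For every operating point, $P\big(\mathbf Z,\frac{\Delta}{\Delta+\delta}\kappa_2\big)\subseteq S$.*

*In both cases, the power flow solution in $D$ is unique.*

*Proof.* Since $|m/c|\le1$ and $|m/\hat V_k-m/c|\le\delta$, we have
$$
|\mathbf W(\mathbf s-\hat{\mathbf s})^*|\le|\mathbf Z(\mathbf s-\hat{\mathbf s})^*|+\delta(\boldsymbol\xi+\hat{\boldsymbol\xi}). \tag{8}
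$$
In case (a), inequality (7) holds with $\mathbf M=\mathbf Z$ and gives (ii). To obtain (i), divide (7) by $(1-\Delta)^2$ and use (8) together with
$$
\frac{\Delta}{(1-\Delta)^2}=\frac{\Delta}{1-\Delta}+\frac{\Delta^2}{(1-\Delta)^2}.
$$
In case (b), multiply (6) by $1+\delta/\Delta$ and use (8). This gives $|\mathbf W(\mathbf s-\hat{\mathbf s})^*|+\Delta\boldsymbol\xi\le\kappa_2\mathbf 1$, which implies (i) and (ii) as in the proof of Theorem 3.1. ∎

At the no-load point $(V_0\mathbf 1,\mathbf 0)$ we may take $\delta=0$. Thus (a) proves [3, Corollary 3.1] for $|V_0|\le1$, with uniqueness added. It also proves (3) for every operating point in per unit when $N=1$.

*Remark 1.* The two corrections correspond to gaps in the proof of [3, Lemma 3.1]. The exponent $3$ arises because a factor $|\hat V_k|$ is lost in the bounds on the quantities called $\alpha_1$ and $\alpha_2$ there. The weights in (5) disappear because bounds on the angle $\theta_k-\hat\theta_k$ are applied to $\theta_k-\hat\theta_j$, and because $|\hat V_k|$ is replaced by $m$ in a sum with terms of both signs.

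## IV. Numerical examples

This section gives three counterexamples to (3), none of which is needed for the proofs above. All networks are lines with consecutively numbered nodes. Each load is split into consumption and generation by taking positive and negative parts.

### A. Two-node network: the exponent

Take $z_{01}=1$, $V_0>0$, $\Delta\le1/2$, the no-load operating point, and a real load $p>0$. By (4), this load lies in $P(\mathbf Z,\kappa_3)$ exactly when
$$
(1+\Delta)p\le\Delta(1-\Delta)^2V_0^3.
$$
Equation (1) reads $V_1^*(V_0-V_1)=p$, which forces $V_1$ to be real. A solution in $D$ therefore requires $p\le\Delta(1-\Delta)V_0^2$. Hence (3) fails whenever $V_0>(1+\Delta)/(1-\Delta)$, although $\mathbf W=\mathbf Z$ here.

For instance, let $\Delta=0.1$, $V_0=4$ and $p=4.5$. The load is in the polyhedron, since $4.95\le5.184$. Yet (1) has no solution at all, since $p>V_0^2/4$.

*Remark 2.* This threshold is exact at the no-load point. Consider any network with $|V_0|\le(1+\Delta)/(1-\Delta)$, and let $\tilde{\mathbf s}\in P(\mathbf Z,\kappa_3)$ and $\mathbf V\in D$. The identity
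$$
|1-\Delta^2-v|^2-\Delta^2|v|^2=(1-\Delta^2)\big(|v-1|^2-\Delta^2\big)
$$
with $v=V_k/V_0$ gives $|(1-\Delta^2)V_0/V_k-1|\le\Delta$. (Disks in the variable $1/V_k$ are also used in [4].) By (1) and (6),
$$
(1-\Delta^2)|V_0|\,|G_j(\mathbf V)-V_0|\le|(\mathbf Z\mathbf s^*)_j|+\Delta\xi_j\le\kappa_3\le\Delta(1-\Delta^2)|V_0|^2.
$$
So $G$ maps the compact convex set $D$ continuously into itself, and Brouwer's theorem gives a fixed point. Only this remark uses that theorem.

### B. Nine-node network: failure in per unit

In this example $V_0=m=1$, so the exponent of $m$ is irrelevant. Moreover, all voltages of the operating point lie in $[1,1+\Delta]$. Requiring them to be within $\Delta$ of each other and of $V_0$ therefore does not save (3).

The lines are purely resistive, with $Z_{jk}=\min(t_j,t_k)$ for the values $t_k$ in the table. For any vector $\mathbf f$,
$$
(\mathbf Y\mathbf f)_k=\frac{f_k-f_{k-1}}{t_k-t_{k-1}}-\frac{f_{k+1}-f_k}{t_{k+1}-t_k},
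$$
where $t_0=f_0=0$ and the second fraction is omitted for $k=8$. The table defines two vectors $\mathbf u$ and $\mathbf e$, and its last two rows follow from this formula.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $t_k$ | $0.99$ | $1$ | $99$ | $100$ | $9900$ | $10^4$ | $990000$ | $10^6$ |
| $u_k$ | $0.99$ | $1$ | $1/99$ | $0$ | $98/99$ | $1$ | $1/99$ | $0$ |
| $e_k$ | $-1$ | $1$ | $1$ | $-1$ | $-1$ | $1$ | $1$ | $-1$ |
| $t_k(\mathbf Y\mathbf u)_k$ | $0$ | $100/99$ | $0$ | $-101/99$ | $0$ | $101/99$ | $0$ | $-100/99$ |
| $t_k(\mathbf Y\mathbf e)_k$ | $-199$ | $200$ | $198$ | $-200$ | $-198$ | $200$ | $198$ | $-200$ |

From the table,
$$
E:=\sum_k t_ku_k(\mathbf Y\mathbf e)_k=10.99,\qquad H:=\sum_k t_k|(\mathbf Y\mathbf u)_k|=\frac{402}{99}.
$$
The sign of $(\mathbf Y(\mathbf u+\mathbf e))_k$ is $e_k$, so
$$
F:=\sum_k t_k|(\mathbf Y(\mathbf u+\mathbf e))_k|=\sum_k t_ke_k(\mathbf Y(\mathbf u+\mathbf e))_k.
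$$

Put $y_k=(1-\sqrt\Delta)e_k$ for $k<8$ and $y_8=-1-\Delta/2$. With $\circ$ the entrywise product, define
$$
\hat{\mathbf V}=\mathbf 1+\Delta\mathbf u,\quad
\hat{\mathbf s}=-\Delta\,\hat{\mathbf V}\circ\mathbf Y\mathbf u,\qquad
\mathbf V=\hat{\mathbf V}+\Delta\mathbf y,\quad
\mathbf s=-\Delta\,\mathbf V\circ\mathbf Y(\mathbf u+\mathbf y).
$$
Both pairs solve (1), and
$$
\mathbf Z(\mathbf s-\hat{\mathbf s})=-\Delta\mathbf y-\Delta^2\mathbf Z\big(\mathbf y\circ\mathbf Y(\mathbf u+\mathbf y)+\mathbf u\circ\mathbf Y\mathbf y\big).
$$

Divide (4), with $\mathbf M=\mathbf Z$, by $\Delta$ and let $\Delta\to0$. In the rows $j<8$, the left side is $1-\sqrt\Delta+O(\Delta)$. In row $8$, it is
$$
1+\tfrac12\Delta-\Delta(F+E)+\Delta(F+2H)+o(\Delta)=1-\big(E-2H-\tfrac12\big)\Delta+o(\Delta).
$$
Since $E-2H-\frac12>2.36$, every row is below $(1-\Delta)^2$ for small $\Delta$. Thus $\tilde{\mathbf s}\in P(\mathbf Z,\kappa_3)$.

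However, $\mathbf V\notin D$, because $\hat V_8=1$ and $|y_8|>1$. As $\boldsymbol\xi=O(\Delta)$, a fixed point $\mathbf U\in D$ would satisfy $\|\mathbf U-\mathbf V\|_\infty\le O(\Delta)\|\mathbf U-\mathbf V\|_\infty$ by (2), and would therefore equal $\mathbf V$. Hence $\tilde{\mathbf s}\notin S$ for all sufficiently small $\Delta$.

### C. Alternating line: no constant factor suffices

We show that for every $\gamma>0$, the inclusion $P(\mathbf Z,\gamma\Delta)\subseteq S$ can fail with $V_0=m=1$. The factor $\Delta/(\Delta+\delta)$ in Corollary 3.1(b) thus cannot be replaced by a positive constant.

Put $a=\gamma/20$ and choose an integer $n$ with $a\gamma n>1+2a$. Take $N=2n+1$, $V_0=1$ and $z_{01}=1$. Let the remaining impedances be $\varepsilon,\mathrm i\varepsilon,\dots,\varepsilon,\mathrm i\varepsilon$ with $\varepsilon>0$. Then
$$
\hat V_k=1+a(Z_{kk}-1),\qquad\hat s_1=a,\qquad\hat s_N=-a\hat V_N,
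$$
with all other loads zero, is a solution of (1) with $m=1$. Define $\mathbf s$ by $(\mathbf s-\hat{\mathbf s})^*=\frac12\gamma\Delta\,\mathbf Y\boldsymbol\chi$, where $\boldsymbol\chi$ is the indicator vector of the even load nodes. In the limits below, first $\Delta\to0$ and then $\varepsilon\to0$.

We have $Z_{jk}\to1$, while $\sum_k\sigma_k$, $\sum_k\hat\sigma_k$ and $\xi_1$ all tend to $2a$. After division by $\Delta$, each row on the left of (4) has a limit of at most $\gamma/2+6a=0.8\gamma$. So eventually $\tilde{\mathbf s}\in P(\mathbf Z,\gamma\Delta)$.

Next, with $h_k=1/\hat V_k^*$,
$$
(\mathbf Y\mathbf h)_{2l}=\frac{h_{2l}-h_{2l-1}}{\varepsilon}+\frac{h_{2l}-h_{2l+1}}{\mathrm i\varepsilon}=-a\,h_{2l}(h_{2l-1}+h_{2l+1})\to-2a.
$$
Since $Z_{1k}=1$ for all $k$ and $\mathbf Y$ is symmetric,
$$
\frac{|G_1(\hat{\mathbf V})-\hat V_1|}{\Delta}=\frac\gamma2\Big|\sum_{l=1}^n(\mathbf Y\mathbf h)_{2l}\Big|\to a\gamma n.
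$$
If $G$ had a fixed point in $D$, then by (2) this quotient would be at most $1+\xi_1/(1-\Delta)$, which tends to $1+2a$. By the choice of $n$, eventually $\tilde{\mathbf s}\notin S$.

## V. Conclusion

The polyhedron of [3] can contain infeasible loads. It becomes a valid restriction around every operating point when $\mathbf A$ is built from $\mathbf W$ instead of $\mathbf Z$ and, outside the per-unit setting, $m^3$ is replaced by $m^2$. Its rows then imply both that $G$ preserves $D$ and that $G$ decreases distances, so existence and uniqueness follow from (2) and compactness. The correction matters for sequential methods such as Algorithm 1 of [3], whose later iterations are centered at voltage profiles that are generally not flat.

## Appendix

### A. Proof of Lemma 3.1

Inequality (6) follows from (4), because $|\mathbf w|\le|\operatorname{Re}\mathbf w|+|\operatorname{Im}\mathbf w|$, $|\mathbf Z|\le\mathbf R+\mathbf X$, $|\mathbf s|\le\boldsymbol\sigma$ and $|\hat{\mathbf s}|\le\hat{\boldsymbol\sigma}$. For $\kappa=\kappa_2$, it implies (7) directly.

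In per unit, equation (1) at the operating point gives $m-1\le|\hat V_j-V_0|\le\hat\xi_j/m$ for every $j$. Hence $m^3-m^2\le m\hat\xi_j\le2\hat\xi_j$, and so $\kappa_3\le\kappa_2+2\Delta(1-\Delta)\hat\xi_j$. Substituting this in row $j$ of (6) gives (7). ∎

### B. Proof of Lemma 3.2

Every $\mathbf V\in D$ satisfies $|V_k|\ge(1-\Delta)|\hat V_k|\ge(1-\Delta)m$. By (5), by (2) with $\mathbf U=\hat{\mathbf V}$, and by (i),
$$
|G_j(\mathbf V)-\hat V_j|\le\frac{|(\mathbf W(\mathbf s-\hat{\mathbf s})^*)_j|}{m}+\frac{\Delta\,\xi_j}{(1-\Delta)m}\le\Delta m\le\Delta|\hat V_j|.
$$
Thus $G(D)\subseteq D$.

Let $\mathbf U,\mathbf V\in D$ be distinct. The disk with center $\hat V_k$ and radius $\Delta|\hat V_k|$ has only one point of least modulus. Therefore $|U_k||V_k|>(1-\Delta)^2m^2$ whenever $U_k\ne V_k$, and (2) and (ii) give
$$
\|G(\mathbf U)-G(\mathbf V)\|_\infty<\|\mathbf U-\mathbf V\|_\infty. \tag{9}
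$$
In particular, $G$ is continuous on $D$ and has at most one fixed point there.

Finally, let $\mathbf V$ minimize $\|G(\mathbf V)-\mathbf V\|_\infty$ over the compact set $D$. If $G(\mathbf V)\ne\mathbf V$, then by (9) the point $G(\mathbf V)\in D$ would give a smaller value. Hence $G(\mathbf V)=\mathbf V$. ∎
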